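\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\KL}{KL}

\title{The Limiting Predictive Distribution of Deep Nonlinear Variational Bayesian Neural Networks under Likelihood Tempering}
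\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian mean-field variational inference in a wide Bayesian neural network with an odd activation returns the prior predictive distribution, unless the likelihood is raised to a power $1/T$ that grows with the width $M$. Zhang and Randrianarisoa found the limiting predictive law under $T=\tau/M^c$ for linear networks with one hidden layer and a whitened design, and left nonlinear and deep networks open. We extend their theorem to bias-free networks with any number $L$ of hidden layers, any design, and an activation that is either the identity or bounded, odd and Lipschitz, such as $\tanh$. The mean leaves zero at $c=L/(L+1)$, where it solves a penalized least-squares problem with an explicit penalty. This transition is continuous in $\tau$ for $L=1$ and is a jump for $L\geq2$. For $L/(L+1)<c<1$ the mean is a least-squares fit of minimal penalty, and for all $c<1$ the covariance is that of the prior. At $c=1$, for monotone activations, we identify the reduced covariance and the modified penalty that selects the mean. For $c>1$ the law at the training inputs becomes a point mass. For deep linear networks, the penalty and the covariance are given by explicit formulas.
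\end{abstract}

\section{Introduction}\label{sec:intro}

When the layers of a Bayesian neural network (BNN) are normalized by the square root of their width $M$, its prior tends to the neural network Gaussian process (NNGP) \citep{neal,lee,matthews}, and its exact posterior tends to the NNGP posterior \citep{hron}. In practice the posterior is often replaced by a Gaussian mean-field approximation, which trades the expected log-likelihood against the Kullback-Leibler (KL) divergence from the prior. This paper determines what that approximation predicts at large width when the weight of the KL term decreases with $M$.

\paragraph{Prior dominance and tempering.}
For odd Lipschitz activations, the optimal mean-field predictive distribution tends to the prior at every depth \citep{coker}. A common response is to multiply the KL term by a temperature $T<1$ \citep{osawa}. Temperatures of order $1/M$ have been proposed for shallow networks normalized by $1/M$ \citep{huix,descours} and for random features \citep{harvey}.

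\paragraph{The shallow linear case.}
The closest work is that of \citet{zr}. They consider schedules $T=\tau/M^c$ for one hidden layer, the identity activation, and inputs whose second-moment matrix is the identity. Their Theorem~3.1 gives the limiting predictive law for all $c,\tau>0$: the mean changes at $c=1/2$ and the variance at $c=1$. The proof shows that at most one neuron has nonzero means and then solves the stationarity equations, in the tradition of \citet{nakajima}. They ask whether similar results hold for nonlinear or deeper networks, where neither step is available.

\paragraph{Deep networks.}
With $L$ hidden layers, \citet{coker} bound the predictive mean by $O(M^{-1/2}\KL^{(L+1)/2})$ when $\KL\geq1$. A tempered minimizer has $\KL=O(M^c)$, so its mean vanishes for $c<1/(L+1)$. For linear networks they improve $M^{-1/2}$ to $M^{-L/2}$, which points to the exponent $L/(L+1)$ in that case. These bounds do not identify a nonzero limit. For exact posteriors, multiplying the log-likelihood by the width leads to variational problems over kernels \citep{yang,papagiannouli}, which differ from the problems that arise here for the mean-field approximation.

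\paragraph{Representation costs.}
The penalty in our limit is a representation cost in the sense of \citet{savarese}: the smallest cost of a network of unrestricted width that computes a given function. Multilayer costs built from weighted sets of neurons appear in \citet{ew} and \citet{chen}, and we borrow their form. The cost of a deep linear network is well known \citep{gunasekar}. \citet{ziyin} prove that deterministic linear networks with weight decay have a second-order transition with one hidden layer and a first-order transition with more, and they observe the same numerically for $\tanh$.

\paragraph{Question and setting.}
We seek the limiting predictive law of the global minimizers under $T=\tau/M^c$, with the depth and the data fixed. As in \citet{zr}, the network has no biases and the likelihood is Gaussian.

\paragraph{Contributions.}
\begin{enumerate}
\item We obtain the phase diagram for every depth and design, and for nonlinear activations (Theorem~\ref{thm:main}). The mean changes at $c=L/(L+1)$ and the covariance at $c=1$. For $c\leq1$ we identify the joint limit at training and test inputs. Theorem~3.1 of \citet{zr} is a special case.
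\item We show that the transition of the mean is continuous if and only if $L=1$, for all the activations considered (Corollary~\ref{cor:jump}).
\item We make the limits explicit for deep linear networks (Corollary~\ref{cor:linear}). The NNGP posterior mean, always attainable in the shallow whitened case, is out of reach beyond an explicit depth. The NNGP posterior covariance is out of reach for every anisotropic design.
\end{enumerate}
The main difficulty is the mean at test inputs for $c$ near or equal to $1$. It is selected by a term of order $M^{L/(L+1)}$ in the objective, which is much smaller than the divergence spent on reducing the variance. We isolate this term by replacing the neurons that carry the mean while keeping the covariances of the others.

\section{Setting}\label{sec:setting}
After defining the model and the objective, we introduce the two objects that describe the limit. The \emph{background} describes the bulk of the neurons and determines the covariance. The \emph{skeleton} describes the part of the network that carries the mean. Throughout, $Z\sim\cN(0,1)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

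\subsection{Model and Gaussian Process Limit}
For $x\in\R^d$ write $\tilde x=x/\sqrt d$. The network with $L\geq1$ hidden layers of width $M$ is
\[
h^1(x)=\varphi(W_1\tilde x),\qquad
h^\ell(x)=\varphi\Bigl(\frac{W_\ell h^{\ell-1}(x)}{\sqrt M}\Bigr)\quad(2\leq\ell\leq L),\qquad
f_\theta(x)=\frac{W_{L+1}h^L(x)}{\sqrt M}\in\R.
\]
\textbf{We assume throughout that $\varphi$ is either the identity, or bounded, odd, Lipschitz and not identically zero.} Under the prior $q_0$, all weights are independent $\cN(0,1)$. The likelihood is $y_i\sim\cN(f_\theta(x_i),\sigma^2)$, independently for $i=1,\dots,n$.

Since $f_\theta(0)=0$, we discard zero inputs. Fix a finite set $\cX\subset\R^d\setminus\{0\}$ containing the training inputs and any test inputs, enlarged if necessary so that it spans $\R^d$. Let $\cH$ be the space of restrictions to $\cX$ of the odd functions if $\varphi$ is bounded, and of the linear functions if $\varphi$ is the identity. The output and every hidden neuron belong to $\cH$ for every $\theta$.

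Write $\langle y,f\rangle_n=\sum_iy_if(x_i)$, with associated seminorm $\|\cdot\|_n$. Let $\cI$ be the set of minimizers of $\|y-f\|_n$ over $\cH$. Its elements share the same fitted values $\hat y\in\R^n$, and
\begin{equation}\label{eq:pyth}
\|y-f\|_n^2=\|y-\hat y\|^2+\|\hat y-f\|_n^2,\qquad f\in\cH.
\end{equation}
If $\varphi$ is bounded and $x_i\neq\pm x_j$ for $i\neq j$, then $\hat y=y$ and $\cI$ consists of the interpolants.

Let $\cG$ be the set of laws $\nu=\cN(\mu,\Sigma)$ on $\R^d$ with $\Sigma\succ0$, with the topology of the parameters, and let $\nu_0=\cN(0,I_d)$. For $a\sim\nu$, set
\[
g_\nu(x)=\E\varphi(a^\top\tilde x),\qquad
\Gamma_\nu(x,x')=\E[\varphi(a^\top\tilde x)\varphi(a^\top\tilde x')],\qquad
b_\nu(x)=\Gamma_\nu(x,x).
\]
For a covariance $\Gamma$ on $\cX$ and $G\sim\cN(0,\Gamma)$, set $\Phi(\Gamma)(x,x')=\E[\varphi(G(x))\varphi(G(x'))]$. On the diagonal, $\Phi$ acts by $V(v)=\E\varphi(\sqrt vZ)^2$, which is positive and smooth on $(0,\infty)$. Powers of $\Phi$ and $V$ denote iterates. The NNGP prior is $\cN(0,K_0)$ with $K_0=\Phi^{L-1}(\Gamma_{\nu_0})$.

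\subsection{Tempered Mean-Field Variational Inference}
Under a mean-field law $q$, the rows of $W_1$ and the entries of the other matrices are all independent. Row $k$ of $W_1$ has law $\nu_k=\cN(\mu_k,\Sigma_k)\in\cG$, and $(W_\ell)_{jk}\sim\cN(\mu^\ell_{jk},s^\ell_{jk})$ with $s^\ell_{jk}>0$ for $\ell\geq2$. For $L=1$ this is the family of \citet{zr}.

Write $D(q)=2\KL(q\,\|\,q_0)$ and $D(\nu)=2\KL(\nu\,\|\,\nu_0)$. At temperature $T_M=\tau/M^c$, the variational objective is, up to a positive factor and an additive constant,
\begin{equation}\label{eq:objective}
\cL(q)=D(q)+\beta_MM\,\E_q\|y-f_\theta\|_n^2,\qquad
\beta_M=\frac1{\sigma^2MT_M}=\frac{M^{c-1}}{\sigma^2\tau}.
\end{equation}
Global minimizers exist, because $\cL$ is continuous and $D$ has compact sublevel sets. We denote by $q_M$ any one of them.

\subsection{Backgrounds}
Let $\beta\geq0$ and let $\pi$ be a probability measure on $\cG$, to be read as the distribution of the laws $\nu_k$ across neurons. Define $v^\pi_1=\int b_\nu\,d\pi(\nu)$, $v^\pi_\ell=V^{\ell-1}(v^\pi_1)$, and the shrinkage factors
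\[
s_\nu=\Bigl(1+\beta\sum_ib_\nu(x_i)\Bigr)^{-1},\qquad
s_\pi=\Bigl(1+\beta\sum_iv_L^\pi(x_i)\Bigr)^{-1}.
\]
An output weight responds to its own first-layer neuron when $L=1$, and to an average over the first layer when $L\geq2$. Accordingly, we set
\begin{align*}
L=1:&\qquad H_\beta(\pi)=-\int\log s_\nu\,d\pi(\nu),&K_\pi&=\int s_\nu\Gamma_\nu\,d\pi(\nu),\\
L\geq2:&\qquad H_\beta(\pi)=-\log s_\pi,&K_\pi&=s_\pi\,\Phi^{L-1}\Bigl(\int\Gamma_\nu\,d\pi(\nu)\Bigr).
\end{align*}
A \emph{background at level $\beta$} is a minimizer of
\begin{equation}\label{eq:background}
\cB_\beta(\pi)=\int D(\nu)\,d\pi(\nu)+H_\beta(\pi)
\end{equation}
among measures carried by the centred laws. The only background at level $0$ is $\pi_0=\delta_{\nu_0}$, and its covariance is $K_0$.

The first variation of $H_\beta$ at $\pi$ is
\[
H'_\pi(\nu)=-\log s_\nu\quad(L=1),\qquad
H'_\pi(\nu)=\beta s_\pi\sum_i(V^{L-1})'\bigl(v_1^\pi(x_i)\bigr)\,b_\nu(x_i)\quad(L\geq2).
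\]
The \emph{excess cost} of a first-layer neuron is $e_\pi(\nu)=D(\nu)+H'_\pi(\nu)-\inf_{\cG}(D+H'_\pi)$. At level $0$ it equals $D(\nu)$.

\begin{lemma}\label{lem:background}
Suppose that $\beta=0$ or that $\varphi$ is nondecreasing. Then backgrounds exist, and each background $\pi$ is carried by $\{\Sigma\preceq I_d\}\cap\{e_\pi=0\}$. The function $e_\pi$ is smooth, is even in $\mu$, has compact sublevel sets, and satisfies $e_\pi(\cN(\mu,\Sigma))\geq\|\mu\|^2$.
\end{lemma}

\subsection{Skeletons and Their Cost}
Fix a background $\pi$ at level $\beta$, as in Lemma~\ref{lem:background}. A \emph{skeleton} $S$ is a finite deterministic network. It has hidden layers $J_1,\dots,J_L$ and an output layer $J_{L+1}=\{o\}$. Each unit $j$ has a mass $\rho_j>0$, with $\rho_o=1$. Each $j\in J_1$ has a law $\lambda_j\in\cG$, and consecutive layers are joined by weights $w_{jk}\in\R$.

For $j\in J_1$, let $g_j(x)$ and $\zeta_j(x)$ be the mean and variance of $\varphi(a^\top\tilde x)$ under $a\sim\lambda_j$. For $j\in J_\ell$ with $\ell\geq2$, define recursively
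\[
u_j=\sum_{k\in J_{\ell-1}}\rho_kw_{jk}g_k,
\]
and, if $\ell\leq L$, let $g_j(x)$ and $\zeta_j(x)$ be the mean and variance of $\varphi\bigl(u_j(x)+v^\pi_{\ell-1}(x)^{1/2}Z\bigr)$. All the $g_j$ and $u_j$ belong to $\cH$. The \emph{output} of $S$ is $u_o$, and its cost is
\begin{equation}\label{eq:cost}
\cost_\pi(S)=\sum_{j\in J_1}\rho_je_\pi(\lambda_j)
+\sum_{\ell=2}^{L+1}\sum_{j\in J_\ell}\sum_{k\in J_{\ell-1}}\rho_j\rho_kw_{jk}^2
+\beta\sum_{k\in J_L}\rho_kw_{ok}^2\sum_i\zeta_k(x_i).
\end{equation}
The penalty of $f\in\cH$ is
\[
\Omega_\pi(f)=\inf\{\cost_\pi(S):S\text{ has output }f\}.
\]
At level $0$ we write $\cost$ and $\Omega$. The last term of \eqref{eq:cost} is then absent, so that $\Omega$ is a weight-decay cost for a network whose activation is smoothed by Gaussian noise. We call $S$ \emph{spanning} if $\{g_k:k\in J_L\}$ spans $\cH$.

\begin{lemma}\label{lem:omega}
Let $p=2/(L+1)$. The function $\Omega_\pi$ is subadditive and continuous, satisfies $\Omega_\pi(tf)=|t|^p\Omega_\pi(f)$, and obeys $C^{-1}\|f\|^p\leq\Omega_\pi(f)\leq C\|f\|^p$ for some finite $C$. The infimum defining it may be restricted to spanning skeletons.
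\end{lemma}

Both lemmas are proved in Appendix~\ref{app:setting}.

\section{Likelihood Tempering at Arbitrary Depth}\label{sec:tempering}

\subsection{Phase Transitions}
A count of orders of magnitude explains the critical exponent. With a divergence budget $B$, the mean of the first hidden layer can have squared norm of order $B$. Each further layer multiplies this by at most a constant times $B/M$. The output mean can therefore be of order one only when $B^{L+1}$ reaches $M^L$. Since the available budget is of order $M^c$, we set
\[
c_L=\frac L{L+1},\qquad
\tau_*=\sup_{f\in\cH\setminus\{0\}}\frac{2\langle y,f\rangle_n-\|f\|_n^2}{\sigma^2\,\Omega(f)}.
\]

The limiting problems need not be convex, so we allow for several solutions. We say that the predictive law \emph{approaches} a family of laws if every subsequence has a further subsequence along which the law of $(f_\theta(x))_{x\in\cX}$ under $q_M$ converges weakly, with its mean and covariance, to a member of the family. For a family with one member, this is convergence of the whole sequence.

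\begin{theorem}\label{thm:main}
Let $L\geq1$, let the data be arbitrary, and let $q_M$ be any global minimizers of \eqref{eq:objective} with $T_M=\tau/M^c$, where $\tau,c>0$. As $M\to\infty$, the following holds.
\begin{enumerate}
\item If $c<c_L$, the predictive law converges to the prior $\cN(0,K_0)$.
\item If $c=c_L$, it approaches the laws $\cN(m,K_0)$, where $m$ minimizes
\begin{equation}\label{eq:critical}
\|y-f\|_n^2+\sigma^2\tau\,\Omega(f),\qquad f\in\cH.
\end{equation}
The only minimizer is $0$ if $\tau>\tau_*$, and $0$ is not a minimizer if $\tau<\tau_*$.
\item If $c_L<c<1$, it approaches the laws $\cN(m,K_0)$, where $m$ minimizes $\Omega$ over $\cI$.
\item If $c=1$ and $\varphi$ is nondecreasing, it approaches the laws $\cN(m,K_\pi)$, where $\pi$ is a background at level $\beta=1/(\sigma^2\tau)$ and $m$ minimizes $\Omega_\pi$ over $\cI$.
\item If $c>1$, then $\E_{q_M}(f_\theta(x_i)-\hat y_i)^2\to0$ for every $i$.
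\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main} and uses the finite-width estimates of Appendix~\ref{app:finite}. In case~4 the shrinkage factors lie in $(0,1)$ and $\Sigma\preceq I_d$, so $0<K_\pi(x,x)<K_0(x,x)$ for every $x\in\cX$. The variance thus changes at $c=1$ at every depth, while the exponent for the mean increases to $1$ with $L$. Table~\ref{tab:phases} collects the five regimes.

\begin{table}[ht]
\centering
\caption{Limits under $T_M=\tau/M^c$ with $L$ hidden layers. LS: least squares.}\label{tab:phases}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
\textbf{Condition}&\textbf{Mean}&\textbf{Covariance}&\textbf{Inputs}\\
\midrule
$c<L/(L+1)$&$0$&$K_0$&all\\
$c=L/(L+1)$&minimizer of \eqref{eq:critical}&$K_0$&all\\
$L/(L+1)<c<1$&LS fit of least $\Omega$&$K_0$&all\\
$c=1$, $\varphi$ nondecreasing&LS fit of least $\Omega_\pi$&$K_\pi$&all\\
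$c>1$&$\hat y$&$0$&training\\
\bottomrule
\end{tabular}
\end{table}

Depth also changes the way in which the mean leaves zero. The next result establishes, for the variational mean and for nonlinear activations, the dichotomy that \citet{ziyin} found under weight decay.

\begin{corollary}\label{cor:jump}
If $\hat y\neq0$, then $0<\tau_*<\infty$, and the minimizers $m$ of \eqref{eq:critical} behave as follows.
\begin{enumerate}
\item If $L=1$, they tend to $0$ as $\tau\uparrow\tau_*$, and $0$ is the only minimizer at $\tau=\tau_*$.
\item If $L\geq2$, there is $\delta>0$, independent of $\tau$, such that every nonzero minimizer satisfies $\|m\|_n\geq\delta\tau^{(L+1)/(2L)}$. The limiting mean therefore jumps at $\tau_*$.
\end{enumerate}
\end{corollary}

\subsection{Deep Linear Networks}
In the notation of \citet{zr}, let $\alpha=n/\sigma^2$, $Q=\frac1n\sum_ix_ix_i^\top$ and $R=\frac1n\sum_iy_ix_i^\top$. For the identity activation, the NNGP posterior has mean $\alpha R(dI_d+\alpha Q)^{-1}x$ and covariance $x^\top(dI_d+\alpha Q)^{-1}x'$. The matrix $Q$ may be singular, and $Q^+$ is its pseudoinverse.

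\begin{corollary}\label{cor:linear}
Let $\varphi$ be the identity.
\begin{enumerate}
\item The penalty of $f(x)=\gamma^\top x$ is $\Omega(f)=(L+1)(d\|\gamma\|^2)^{1/(L+1)}$. In cases 3 and 4 of Theorem~\ref{thm:main}, the mean converges to $RQ^+x$. In case 5, $f_\theta(x)\to RQ^+x$ in mean square for all $x$ in the range of $Q$.
\item At $c=1$ the background is unique and, at every depth,
\[
K_\pi(x,x')=x^\top\Bigl(\frac dsI_d+\frac\alpha\tau Q\Bigr)^{-1}x',
\]
where $s$ is the unique root in $(0,1)$ of $s+\tr\bigl[\alpha sQ(\tau dI_d+\alpha sQ)^{-1}\bigr]=1$. If $Q$ is not a multiple of $I_d$, no choice of $(c,\tau)$ recovers the NNGP posterior covariance.
\item Let $Q=I_d$, $R\neq0$ and $\tau_0=\alpha\|R\|^2(d\|R\|^2)^{-1/(L+1)}$. With $0^0=1$,
\[
\tau_*=\frac{\tau_0}L\Bigl(\frac{L-1}L\Bigr)^{\frac{L-1}{L+1}}.
\]
For $c=c_L$ and $\tau<\tau_*$ the mean converges to $\xi Rx$, where $\xi$ is the unique root in $(\frac{L-1}L,1)$ of $(1-\xi)\xi^{(L-1)/(L+1)}=\tau/\tau_0$. Some choice of $(c,\tau)$ recovers the NNGP posterior mean if $\alpha>(L-1)d$, and none does if $\alpha<(L-1)d$.
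\end{enumerate}
\end{corollary}

For $L=1$ and $Q=I_d$, these formulas give $\tau_*=\alpha\|R\|/\sqrt d$, $\xi=1-\tau/\tau_*$ and $K_\pi(x,x)=x^\top x/(\alpha/\tau+d/s)$. With Corollary~\ref{cor:jump} for $\tau=\tau_*$, we recover every case of Theorem~3.1 of \citet{zr}. The corollaries are proved in Appendices~\ref{app:jump} and~\ref{app:linear}.

\section{Discussion}
In a deep network, as in a shallow linear one, tempering restores the mean before it reduces the variance. Fitting the mean costs a divergence of order $M^{L/(L+1)}$, whereas reducing the variance costs a divergence of order $M$. Between these scales, the approximation is a least-squares fit of minimal representation cost plus an undiminished draw from the prior process.

The theorem has limits. For $c>1$ it covers only the training inputs, or their span in the linear case. At $c=1$ it requires a monotone activation. We do not prove that the nonlinear limiting problems have unique solutions, nor decide which is selected if there are several. Finally, oddness and the absence of biases are used to show that the mean must pass through every layer. With biases or with the ReLU activation this argument fails, and other exponents may appear.

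\appendix

\section{Supplementary Material for Section~\ref{sec:setting}}\label{app:setting}
Constants $C$ may change from line to line, but never depend on $M$ or on a neuron index. For $u\in\R$ and $t\geq0$, let
\[
\psi(u,t)=\E\varphi(u+tZ),\qquad\chi(u,t)=\E\varphi(u+tZ)^2,\qquad\zeta(u,t)=\chi(u,t)-\psi(u,t)^2.
\]
As $\varphi$ is odd and Lipschitz, $|\psi(u,t)|\leq C|u|$, and hence $\|g_\nu\|\leq C\|\mu\|$ for $\nu=\cN(\mu,\Sigma)$. The functions $g_\nu$ and $b_\nu$ are smooth in $(\mu,\Sigma)$, and are respectively odd and even in $\mu$. We also use the one-dimensional case of the inequality of \citet{anderson}:
\begin{equation}\label{eq:anderson}
|u+tZ|\text{ stochastically dominates }|t'Z|\quad\text{whenever }t\geq t'\geq0.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:background}}
\begin{proof}
The case $\beta=0$ is immediate. Let $\varphi$ be nondecreasing, so that $|\varphi(z)|$ is nondecreasing in $|z|$ and $V$ is nondecreasing. For a centred law, truncating the eigenvalues of $\Sigma$ at $1$ does not increase $b_\nu$, and it strictly decreases $D$ unless $\Sigma\preceq I_d$. We may therefore minimize over measures carried by $\{\Sigma\preceq I_d\}$, and every minimizer is of this kind. On this set $b_\nu$ is bounded and continuous, so $\cB_\beta$ is weakly lower semicontinuous. Minimizing sequences are tight because $D$ has compact sublevel sets. Hence a background $\pi$ exists.

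The function $H'_\pi$ is nonnegative, smooth, even in $\mu$, and nondecreasing in each $b_\nu(x_i)$. By \eqref{eq:anderson},
\[
e_\pi(\cN(\mu,\Sigma))\geq\|\mu\|^2+e_\pi(\cN(0,\Sigma)).
\]
This gives the stated properties of $e_\pi$, and shows that $e_\pi(\nu_*)=0$ for some centred $\nu_*$. The right derivative of $\cB_\beta((1-t)\pi+t\delta_{\nu_*})$ at $t=0$ is $-\int e_\pi\,d\pi$. It is nonnegative, so $e_\pi=0$ almost everywhere under $\pi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:omega}}
\begin{proof}
Placing two skeletons side by side adds their outputs and their costs, which gives subadditivity. For $t\neq0$ and each $\ell\leq L$, multiply the masses in layer $\ell$ by $|t|^{p\ell}$ and divide the weights leaving that layer by $|t|^{p\ell}$. Then multiply the output weights by $t$. The hidden features are unchanged and the output is multiplied by $t$. Since $2-pL=p$, every term of \eqref{eq:cost} is multiplied by $|t|^p$. This proves homogeneity.

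By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{j\in J_\ell}\rho_ju_j(x)^2\leq\Bigl(\sum_{j\in J_\ell}\sum_{k\in J_{\ell-1}}\rho_j\rho_kw_{jk}^2\Bigr)\sum_{k\in J_{\ell-1}}\rho_kg_k(x)^2.
\end{equation}
We have $g_j(x)^2\leq Ce_\pi(\lambda_j)$ in the first layer and $|g_j(x)|\leq C|u_j(x)|$ in the others. Thus $\|u_o\|^2\leq C\cost_\pi(S)^{L+1}$, which is the lower bound.

We next construct a spanning skeleton. This is clear for the identity, so let $\varphi$ be bounded. Keep one point from each pair $\pm x$ in $\cX$, and choose $a_0$ such that the numbers $t_x=|a_0^\top\tilde x|$ are positive and distinct. Suppose that $\sum_xc_x\varphi(e^zt_x)=0$ for all $z\in\R$. The function $G(z)=e^{-z/2}\varphi(e^z)$ is integrable and nonzero, and $\sum_xc_xt_x^{1/2}G(z+\log t_x)=0$. Taking Fourier transforms gives $\sum_xc_xt_x^{1/2+\mathrm i\omega}=0$ on an interval of $\omega$, so all $c_x$ vanish. Hence the functions $x\mapsto\varphi(a^\top\tilde x)$ span $\cH$. They are limits of functions $g_\nu$, so finitely many $g_\nu$ span $\cH$.

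If the features of one layer span $\cH$, any $u\in\cH$ is available as a pre-activation in the next. For $t>0$ the function $\psi(\cdot,t)$ vanishes at $0$ but not identically, since Gaussian convolution is injective on bounded continuous functions. A suitable $u$ supported on $\{\pm x\}\cap\cX$ therefore gives a nonzero feature with the same support. These features span $\cH$, and induction yields a spanning skeleton.

It follows that $\Omega_\pi$ is finite. Expanding $f$ in a basis gives the upper bound, and $|\Omega_\pi(f)-\Omega_\pi(f')|\leq\Omega_\pi(f-f')$ gives continuity. Finally, a spanning skeleton with zero output weights can be rescaled to have arbitrarily small cost and placed beside any other skeleton.
\end{proof}

\section{Finite-Width Estimates}\label{app:finite}

\subsection{Notation and A Priori Bounds}
Set
\[
N=M^{c_L},\qquad\eps=N/M,\qquad\eps_\ell=\eps^{L+1-\ell},
\]
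so that $\eps_1=1/N$, $\eps_L=\eps$ and $\eps_{L+1}=1$. Let $r(s)=s-1-\log s$. Then $r(s)\geq(\sqrt s-1)^2$, and so $s\leq2+2r(s)$.

For a mean-field law $q$, let $\mu^\ell=\E_qW_\ell$, $\|\mu\|^2=\sum_{\ell=1}^{L+1}\|\mu^\ell\|^2$ and $m_q=\E_qf_\theta\in\cH$. Let $\pi_M$ and $\pi_M^\circ$ be the empirical measures of the laws $\nu_k$ and of the centred laws $\cN(0,\Sigma_k)$. Define $\kappa_\ell(x)=\E\|h^\ell(x)\|^2/M$ and
\[
\Delta=\sum_{\ell=2}^L\sum_{j,k}r(s^\ell_{jk}),\qquad
A_k=\sum_i\E h^L_k(x_i)^2,\qquad
\Lambda=\sum_i\Var\bigl(\mu^{L+1}h^L(x_i)\bigr).
\]
If $s_k$ denotes the variance of the $k$th output weight, conditioning on $h^L$ gives
\begin{equation}\label{eq:var}
\Var f_\theta(x)=\frac1M\sum_ks_k\E h_k^L(x)^2+\frac1M\Var\bigl(\mu^{L+1}h^L(x)\bigr).
\end{equation}
Thus $s_k$ enters $\cL$ only through $r(s_k)+\beta_MA_ks_k$, and its \emph{optimal} value is $(1+\beta_MA_k)^{-1}$. With optimal output variances, and in particular at $q_M$,
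\begin{equation}\label{eq:reduced}
\cL(q)=\sum_kD(\nu_k)+\sum_k\log(1+\beta_MA_k)+\sum_{\ell\geq2}\|\mu^\ell\|^2+\Delta+\beta_M\Lambda+\beta_MM\|y-m_q\|_n^2.
\end{equation}

A sequence of mean-field laws is \emph{regular} if $\sum_kD(\nu_k)+\|\mu\|^2+\Delta=O(M)$ and, when $\varphi$ is the identity, the $\Sigma_k$ and the $s^\ell_{jk}$ with $\ell\leq L$ are uniformly bounded. Comparison with the prior gives
\begin{equation}\label{eq:budget}
D(q_M)\leq\cL(q_0)=O(M^c).
\end{equation}
For the identity, $f_\theta$ is affine in each row of $W_1$. The likelihood term then depends on $\Sigma_k$ through $\tr(B_k\Sigma_k)$ for some $B_k\succeq0$, so a minimizer has $\Sigma_k=(I_d+B_k)^{-1}\preceq I_d$. Likewise $s^\ell_{jk}\leq1$. Hence $(q_M)$ is regular whenever $c\leq1$.

For bounded $\varphi$, the functions $\psi,\chi,\zeta$ are Lipschitz in $(u,t)$, and for $t\geq0$, $t_0>0$,
\begin{equation}\label{eq:smoothing}
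|\psi(u,t)-\psi(u,t_0)|\leq C|u|\frac{|t-t_0|}{t_0},\qquad|\chi(u,t)-\chi(0,t)|\leq Cu^2.
\end{equation}
For the first bound, write $\psi(u,t)=\int_0^u\E\varphi'(z+tZ)\,dz$ and use that $\cN(0,t^2)$ and $\cN(0,t_0^2)$ are within $C|t-t_0|/t_0$ in total variation. The second follows from $|\varphi(z)|\leq C|z|$ if $|u|\geq t$. If $|u|<t$, use that $\chi$ is even in $u$ and that $\partial_u^2\chi=t^{-2}\E[\varphi(u+tZ)^2(Z^2-1)]$ is bounded in this region. Since $V'(v)=\frac12\partial_u^2\chi(0,\sqrt v)$, this also shows that $V$ is Lipschitz.

\subsection{Concentration of the Hidden Layers}
Fix $x\in\cX$ and omit it from the notation. For $\ell\geq2$, given $h^{\ell-1}$, the pre-activations of layer $\ell$ are independent with laws $\cN(U_j,t_j^2)$, where
\[
U_j=U^\ell_j=\frac{(\mu^\ell h^{\ell-1})_j}{\sqrt M},\qquad
t_j=\Bigl(\frac1M\sum_ks^\ell_{jk}(h_k^{\ell-1})^2\Bigr)^{1/2}.
\]
Write $\Delta_j=\sum_kr(s^\ell_{jk})$.

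\begin{lemma}\label{lem:conc}
For a regular sequence, $\E\|h^\ell\|^2\leq CM$ and $\Var F(h^\ell)\leq C$ for every $\ell\leq L$ and every convex $1$-Lipschitz $F:\R^M\to\R$. In particular $\Lambda\leq C\|\mu^{L+1}\|^2$. For $2\leq\ell\leq L$,
\begin{equation}\label{eq:conc}
\sum_j\Var U_j\leq\frac{C\|\mu^\ell\|^2}M,\qquad\text{and, for bounded $\varphi$,}\quad
\E\bigl(t_j-\sqrt{\kappa_{\ell-1}}\bigr)^2\leq\frac{C(1+\Delta_j)}M.
\end{equation}
\end{lemma}
\begin{proof}
For $2\leq\ell\leq L$, the column sums of $(s^\ell_{jk})$ are at most $2M+2\Delta$. Hence, for deterministic $z$,
\begin{equation}\label{eq:opnorm}
\E\|W_\ell z\|^2/M\leq C\|z\|^2.
\end{equation}
The bound on $\E\|h^\ell\|^2$ follows by induction.

We use the convex and Gaussian Poincar\'e inequalities \citep[Theorems~3.17 and~3.20]{blm} in the following form. If $F$ is convex and $1$-Lipschitz and $X$ has independent coordinates, then $\Var F(X)\leq B^2$, provided that the coordinates lie in an interval of length $B$, or that they are Gaussian with variances at most $B^2$. This settles $\ell=1$. It also gives $\E\Var(F(h^\ell)\mid h^{\ell-1})\leq C$, where for the identity we use $\max_jt_j^2\leq C\|h^{\ell-1}\|^2/M$.

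The conditional mean $\E[F(h^\ell)\mid h^{\ell-1}]$ is a $C$-Lipschitz function of $(U_j,t_j)_j\in\R^{2M}$, as one sees by writing $h_j^\ell=\varphi(U_j+t_jZ_j)$. Its variance is therefore at most $C\sum_j(\Var U_j+\Var t_j)$. As functions of $h^{\ell-1}$, $U_j$ is linear and $t_j$ is a norm. Their squared Lipschitz constants are $\sum_k(\mu^\ell_{jk})^2/M$ and $\max_ks^\ell_{jk}/M\leq2(1+\Delta_j)/M$. The induction hypothesis now gives the first bound in \eqref{eq:conc} and $\Var F(h^\ell)\leq C$.

For bounded $\varphi$, put $Y=\|h^{\ell-1}\|/\sqrt M$. The triangle inequality gives $(t_j-Y)^2\leq CM^{-1}\sum_k\bigl((s^\ell_{jk})^{1/2}-1\bigr)^2\leq C\Delta_j/M$. Moreover $\E(Y-\sqrt{\E Y^2})^2\leq2\Var Y\leq C/M$. This proves the second bound.
\end{proof}

\subsection{Fluctuations around the Mean}
\begin{lemma}\label{lem:fluct}
Consider a regular sequence with $\|\mu\|^2=o(M)$, for which $\pi^\circ_M$ converges weakly to a probability measure $\pi$ on $\cG$.
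\begin{enumerate}
\item[(i)] For $\ell\leq L$ and $x\in\cX$, $\kappa_\ell(x)\to v^\pi_\ell(x)$ and $\|\E h^\ell(x)\|^2\leq C(1+\|\mu\|^2)$.
\item[(ii)] If $\beta_M\to\beta<\infty$, then $M^{-1}\sum_k\log(1+\beta_MA_k)\to H_\beta(\pi)$. If in addition the output variances are optimal, then $f_\theta-m_q$ converges in law to $\cN(0,K_\pi)$, and its covariance converges to $K_\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z_\ell$ be the matrix of standardized entries of $W_\ell$. Define a second network by $\tilde h^1=\varphi((W_1-\mu^1)\tilde x)$ and $\tilde h^\ell=\varphi(Z_\ell\tilde h^{\ell-1}/\sqrt M)$. Its coordinates are centred and have uniformly bounded fourth moments. For $2\leq\ell\leq L$,
\[
\frac1M\E\|(W_\ell-Z_\ell)\tilde h^{\ell-1}\|^2\leq C\|\mu^\ell\|^2+\frac{C\Delta}M.
\]
Together with \eqref{eq:opnorm} and $\|h^1-\tilde h^1\|\leq C\|\mu^1\|$, this gives by induction
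\begin{equation}\label{eq:coupling}
\E\|h^\ell-\tilde h^\ell\|^2\leq C(1+\|\mu\|^2)=o(M).
\end{equation}

Let $\tilde\Gamma_\ell(x,x')=M^{-1}\tilde h^\ell(x)^\top\tilde h^\ell(x')$. The entries of $\tilde\Gamma_1$ have variance $O(1/M)$, and $\E\tilde\Gamma_1\to\int\Gamma_\nu\,d\pi$. Given the previous layer, $\tilde\Gamma_\ell$ has mean $\Phi(\tilde\Gamma_{\ell-1})$, and its entries have expected conditional variance $O(1/M)$. Since $\Phi$ is continuous and second moments are bounded, $\tilde\Gamma_\ell\to\Phi^{\ell-1}(\int\Gamma_\nu\,d\pi)$ in $L^1$. With \eqref{eq:coupling} this proves (i).

Let $\tilde A_k=\sum_i\E\tilde h_k^L(x_i)^2$. By \eqref{eq:coupling} and the Cauchy-Schwarz inequality, $\sum_k|A_k-\tilde A_k|=o(M)$. For $L=1$, $\tilde A_k=\sum_ib_{\cN(0,\Sigma_k)}(x_i)$. For $L\geq2$, $\tilde A_k$ does not depend on $k$ and tends to $\sum_iv_L^\pi(x_i)$. The first claim of (ii) follows.

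Finally, $f_\theta-m_q$ is the sum of two terms. The first, $\mu^{L+1}(h^L-\E h^L)/\sqrt M$, tends to $0$ in mean square by Lemma~\ref{lem:conc}. Given $h^L$, the second is centred Gaussian with covariance $M^{-1}\sum_ks_kh^L_k(x)h^L_k(x')$. Replacing $h^L$ by $\tilde h^L$, and then $s_k$ by $(1+\beta\tilde A_k)^{-1}$, changes this covariance by $o(1)$ in $L^1$. The result tends to $K_\pi$ in $L^1$, by independence of the summands if $L=1$ and by the convergence of $\tilde\Gamma_L$ if $L\geq2$. Conditional characteristic functions give the convergence in law.
\end{proof}

\subsection{From Networks to Skeletons}
\begin{lemma}\label{lem:extract}
Let $\pi$ be a background at level $\beta$. Consider a regular sequence with $\|\mu\|^2=O(N)$, $\Delta=o(M)$ and $\pi_M^\circ\to\pi$. Let $\hat\nu_1,\dots,\hat\nu_M\in\cG$ satisfy
\begin{equation}\label{eq:hat}
\sum_k\|g_{\hat\nu_k}-g_{\nu_k}\|^2=o(N),\qquad
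\max_k\bigl(\|g_{\hat\nu_k}-g_{\nu_k}\|+\|b_{\hat\nu_k}-b_{\nu_k}\|\bigr)\to0.
\end{equation}
Let $S_M$ be the skeleton with $M$ units of mass $\eps_\ell$ in hidden layer $\ell$, first-layer laws $\hat\nu_k$, and weights $w_{jk}=\mu^\ell_{jk}/(\eps_{\ell-1}\sqrt M)$.
\begin{enumerate}
\item[(i)] At every $x\in\cX$, $\sum_j(\E h_j^\ell-g_j)^2=o(1/\eps_\ell)$ for $1\leq\ell\leq L$, and $\sum_j(\E U_j^\ell-u_j)^2=o(1/\eps_\ell)$ for $2\leq\ell\leq L+1$.
\item[(ii)] If $\beta=0$ or $\varphi$ is bounded, there are $f_M\in\cH$ with $f_M-m_q\to0$ and
\[
N\,\Omega_\pi(f_M)\leq\sum_ke_\pi(\hat\nu_k)+\sum_{\ell\geq2}\|\mu^\ell\|^2+\beta\Lambda+o(N).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (i) by induction, together with $\|\E h^\ell\|^2=O(1/\eps_\ell)$. For $\ell=1$ both statements follow from the hypotheses, since $1/\eps_1=N$. The vectors $\E U^\ell$ and $(u_j)_j$ are the images of $\E h^{\ell-1}$ and $(g_k)_k$ under $\mu^\ell/\sqrt M$, a matrix of squared norm $O(\eps)$. As $\eps/\eps_{\ell-1}=1/\eps_\ell$, we obtain the claim for $U^\ell$ and $\|\E U^\ell\|^2=O(1/\eps_\ell)$. This completes the step for the identity.

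For bounded $\varphi$ and $\ell\leq L$, let $t_0=v^\pi_{\ell-1}(x)^{1/2}>0$. By \eqref{eq:conc}, Lemma~\ref{lem:fluct}(i) and $\Delta=o(M)$,
\begin{equation}\label{eq:uniform}
\max_j\bigl(\E|t_j-t_0|+\E|U_j-\E U_j|\bigr)\to0.
\end{equation}
Since $\E h^\ell_j=\E\psi(U_j,t_j)$, the first bound in \eqref{eq:smoothing} gives
\[
|\E h_j^\ell-\psi(\E U_j,t_0)|\leq C\,\E|U_j-\E U_j|+C\,|\E U_j|\,\E|t_j-t_0|.
\]
The sum of the squares of the right side is $O(\eps)+o(1/\eps_\ell)=o(1/\eps_\ell)$. As $g_j=\psi(u_j,t_0)$, and $\psi(\cdot,t_0)$ is Lipschitz and vanishes at $0$, the step is complete.

For (ii), the case $\ell=L+1$ of (i) says that the output of $S_M$ is $m_q+o(1)$. The weights entering layer $\ell$ satisfy $\rho_j\rho_kw_{jk}^2=(\mu_{jk}^\ell)^2/N$. Hence the first two terms of $N\cost_\pi(S_M)$ are the first two terms of the asserted bound, which settles $\beta=0$. For bounded $\varphi$ it remains to bound the third term.

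If $L=1$, independence and \eqref{eq:hat} give $\sum_k(\mu_k^{L+1})^2\sum_i\zeta_k(x_i)=\Lambda+o(N)$. If $L\geq2$, use (i) to choose positive $\eta_M\to0$ with $\sum_x\sum_k(\E U^L_k(x)-u_k(x))^2\leq\eta_M^4/\eps$. At most $\eta_M^2/\eps$ units $k$ have $\max_x|\E U_k^L(x)-u_k(x)|>\eta_M$. Set their output weights in $S_M$ to zero. This does not increase the cost, and it changes the output by at most $CM^{-1/2}\|\mu^{L+1}\|\,\eta_M\eps^{-1/2}=O(\eta_M)$. For the other units, \eqref{eq:uniform} gives $\zeta_k(x)=\E\zeta(U_k,t_k)+o(1)$ uniformly in $k$. The bound follows, because conditioning on $h^{L-1}$ gives
\[
\Var(\mu^{L+1}h^L)\geq\sum_k(\mu_k^{L+1})^2\,\E\zeta(U_k,t_k).\qedhere
\]
\end{proof}

\subsection{From Skeletons to Networks}
\begin{lemma}\label{lem:plant}
Let $\pi$ be a background and $S$ a spanning skeleton with output $f$. For each $M$, let $\nu_1',\dots,\nu_M'\in\cG$ be centred, with $\sum_kD(\nu'_k)=O(M)$, with empirical measure tending to $\pi$, and with bounded covariances if $\varphi$ is the identity. Then there is a regular sequence $q'$, whose output variances may be chosen freely, with the following properties for large $M$.
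\begin{enumerate}
\item[(i)] $m_{q'}=f$ exactly, $\Delta=0$ and $\|\mu\|^2=O(N)$.
\item[(ii)] The first-layer laws are the $\nu'_k$, except that $\lceil\rho_jN\rceil$ of them are replaced by $\lambda_j$, for each $j\in J_1$.
\item[(iii)] $\|\mu^\ell\|^2/N\to\sum_{j\in J_\ell}\sum_{k\in J_{\ell-1}}\rho_j\rho_kw_{jk}^2$ for $\ell\geq2$.
\item[(iv)] If $\varphi$ is bounded, $\Lambda/N\to\sum_{k\in J_L}\rho_kw_{ok}^2\sum_i\zeta_k(x_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assign to the units $j\in J_\ell$ disjoint sets of $n_j=\lceil\rho_j/\eps_\ell\rceil=o(M)$ neurons of layer $\ell$, called their copies. Choose the first layer as in (ii). Give the weight from a copy of $k$ to a copy of $j$ the mean $\sqrt M\rho_kw_{jk}/n_k$. Set all other means to $0$, and set $s^\ell_{jk}=1$ for $2\leq\ell\leq L$. Then $\|\mu^\ell\|^2=M\sum_{j,k}(n_j/n_k)\rho_k^2w_{jk}^2$, which gives (iii).

Lemma~\ref{lem:extract}(i) applies, with $\hat\nu_k$ the first-layer laws of $q'$. In $S_M$, each copy of $j$ has the same pre-activation and feature as $j$ has in $S$. Under $q'$, the copies of $j$ are identically distributed, and there are at least $\rho_j/\eps_\ell$ of them. Hence each copy satisfies $\E h^\ell\to g_j$ and, if $\ell\geq2$, $\E U^\ell\to u_j$.

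Thus $m_{q'}=\sum_{k\in J_L}\rho_kw_{ok}\bar g_k$, where $\bar g_k\in\cH$ and $\bar g_k\to g_k$. Since the $g_k$ span $\cH$, a change of $o(1)$ in the $w_{ok}$ makes $m_{q'}$ equal to $f$. This proves (i) and preserves (iii).

For $L=1$, (iv) follows from independence. For $L\geq2$,
\[
\Var(\mu^{L+1}h^L)=\sum_k(\mu_k^{L+1})^2\,\E\zeta(U_k,t_k)+\Var\Bigl(\sum_k\mu_k^{L+1}\psi(U_k,t_k)\Bigr).
\]
By \eqref{eq:uniform} and the convergence of $\E U_k$, the first term gives the asserted limit. Only $O(1/\eps)$ output means are nonzero, so the Cauchy-Schwarz inequality and \eqref{eq:conc} bound the second term by $CN(\eps+1/(\eps M))=o(N)$.
\end{proof}

\subsection{An Expansion of the Objective}
\begin{lemma}\label{lem:expand}
Let $\varphi$ and $\beta_M$ be bounded. For a regular sequence with $\|\mu\|^2=o(M)$ and optimal output variances,
\[
\cL(q)=M\cB_{\beta_M}(\pi_M)+\sum_{\ell\geq2}\|\mu^\ell\|^2+\Delta+\beta_M\Lambda+\beta_MM\|y-m_q\|_n^2+o(N+\|\mu\|^2).
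\]
\end{lemma}
\begin{proof}
For $L=1$ this is \eqref{eq:reduced}, without error term. Let $L\geq2$, so that $\sqrt M=o(N)$, and let $2\leq\ell\leq L$. The bound $\|\E h^{\ell-1}\|^2\leq C(1+\|\mu\|^2)$ follows from \eqref{eq:coupling}, whose proof does not use the convergence of $\pi_M^\circ$. With \eqref{eq:conc} it gives
\[
\E\|U^\ell\|^2\leq C\frac{\|\mu^\ell\|^2}M(1+\|\mu\|^2)=o(1+\|\mu\|^2).
\]
Since $\E(h_j^\ell)^2=\E\chi(U_j,t_j)$, the bounds \eqref{eq:smoothing} and \eqref{eq:conc} yield
\[
\sum_j\bigl|\E(h_j^\ell)^2-V(\kappa_{\ell-1})\bigr|
\leq C\,\E\|U^\ell\|^2+C\sum_j\sqrt{\frac{1+\Delta_j}M}
\leq o(1+\|\mu\|^2)+C\sqrt M.
\]
As $V$ is Lipschitz and $\kappa_1=v_1^{\pi_M}$, induction gives $\sum_k|A_k-\sum_iv_L^{\pi_M}(x_i)|=o(N+\|\mu\|^2)$. Substituting in \eqref{eq:reduced} concludes the proof.
\end{proof}

\section{Supplementary Material for Section~\ref{sec:tempering}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
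\begin{proof}
Write $m_M=m_{q_M}$. The notation of Appendix~\ref{app:finite} refers to $q_M$ unless stated otherwise. Steps 1 to 3 determine the covariance and the fitted values. Steps 4 and 5 determine the mean at test inputs in cases 3 and 4.

\medskip\noindent\emph{Step 1: $c>1$.}
Apply Lemma~\ref{lem:plant} with $\pi=\pi_0$, $\nu'_k=\nu_0$, an output $f\in\cI$, and all output variances equal to a fixed $\eta>0$. Then $D(q')=O(M)=o(\beta_MM)$. By \eqref{eq:var} and Lemma~\ref{lem:conc}, $\Var_{q'}f_\theta(x_i)\leq C\eta+o(1)$, with $C$ independent of $\eta$. Dividing $\cL(q_M)\leq\cL(q')$ by $\beta_MM$ and using \eqref{eq:pyth}, we get $\limsup\E_{q_M}\|\hat y-f_\theta\|_n^2\leq C\eta$. Letting $\eta\to0$ proves case 5.

\medskip\noindent\emph{Step 2: $c<1$.}
Here $\beta_M\to0$, and \eqref{eq:budget} gives $\|\mu\|^2+\Delta=o(M)$ and $\pi_M^\circ\to\pi_0$. By Lemma~\ref{lem:fluct}, $f_\theta-m_M$ converges to $\cN(0,K_0)$, with its covariance. It remains to study $m_M$.

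Let $S$ be a spanning skeleton with output $f$. Apply Lemma~\ref{lem:plant} with $\nu_k'=\nu_0$ and unit output variances. Then $D(q')=N(\cost(S)+o(1))$. By \eqref{eq:var} and Lemmas~\ref{lem:conc} and~\ref{lem:fluct}(i), $\Var_{q'}f_\theta(x)\to K_0(x,x)$. The variances therefore cancel asymptotically when we divide $\cL(q_M)\leq\cL(q')$ by $\beta_MM$, and
\begin{equation}\label{eq:compare}
\sigma^2\tau M^{c_L-c}\,\frac{D(q_M)}N+\|y-m_M\|_n^2
\leq\sigma^2\tau M^{c_L-c}\bigl(\cost(S)+o(1)\bigr)+\|y-f\|_n^2+o(1).
\end{equation}

If $c\leq c_L$, then $D(q_M)=O(N)$. Lemma~\ref{lem:extract}(ii) with $\hat\nu_k=\nu_k$ gives $f_M=m_M+o(1)$ with $\Omega(f_M)\leq D(q_M)/N+o(1)$. For $c<c_L$ the right side tends to $0$, so $m_M\to0$ by Lemma~\ref{lem:omega}. This is case 1. For $c=c_L$ the sequence $m_M$ is bounded. By \eqref{eq:compare}, the continuity of $\Omega$ and the arbitrariness of $S$, each of its limit points minimizes \eqref{eq:critical}. The statements about $\tau_*$ follow by comparing the values of \eqref{eq:critical} at $f$ and at $0$. This is case 2.

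If $c_L<c<1$, take $f\in\cI$ in \eqref{eq:compare} and use \eqref{eq:pyth}. With $\beta=0$ and $\pi=\pi_0$, we have then shown that
\begin{equation}\label{eq:firstorder}
\pi^\circ_M\to\pi\text{, a background at level }\beta,\qquad
\|\mu\|^2+\Delta=o(M),\qquad\|m_M-\hat y\|_n\to0.
\end{equation}

\medskip\noindent\emph{Step 3: $c=1$.}
Now $\beta_M=\beta>0$ and $\varphi$ is nondecreasing. By \eqref{eq:budget}, $\int D\,d\pi_M^\circ$ is bounded. From any subsequence we may thus extract one along which $\pi_M^\circ$ converges to a probability measure $\pi$ on the centred laws. We prove \eqref{eq:firstorder} along it.

Let $q^\circ$ be $q_M$ with all means set to zero, and fix an input. The two networks can be coupled so that $|h^\ell_k|\geq|h_k^{\circ\ell}|$ for all $k$ and $\ell$. Indeed, \eqref{eq:anderson} gives this in the first layer. If it holds in layer $\ell-1$, then $t_j\geq t_j^\circ$ for all $j$, and \eqref{eq:anderson} applies to each of the conditionally independent coordinates of layer $\ell$. Hence $A_k\geq A_k^\circ$.

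Apply Lemma~\ref{lem:fluct}(ii) to $q^\circ$. With \eqref{eq:reduced}, \eqref{eq:pyth} and $\liminf\int D\,d\pi^\circ_M\geq\int D\,d\pi$, this gives
\[
\frac{\cL(q_M)}M\geq\cB_\beta(\pi)+\frac{\|\mu\|^2+\Delta}M+\beta\|m_M-\hat y\|_n^2+\beta\|y-\hat y\|^2-o(1).
\]
Conversely, let $\pi'$ be a background. By the strong law of large numbers, there is a sequence of centred laws $\nu_k'$, with covariances at most $I_d$, whose empirical measures tend to $\pi'$ and for which $M^{-1}\sum_{k\leq M}D(\nu_k')\to\int D\,d\pi'$. Apply Lemma~\ref{lem:plant} to these laws, with an output in $\cI$ and optimal output variances. By \eqref{eq:reduced} and Lemmas~\ref{lem:conc} and~\ref{lem:fluct}(ii),
\[
\cL(q')/M\to\cB_\beta(\pi')+\beta\|y-\hat y\|^2.
\]
Since $\cL(q_M)\leq\cL(q')$ and $\cB_\beta(\pi')\leq\cB_\beta(\pi)$, the two displays imply \eqref{eq:firstorder}. By Lemma~\ref{lem:fluct}, $f_\theta-m_M$ converges to $\cN(0,K_\pi)$, with its covariance.

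To finish cases 3 and 4, we assume \eqref{eq:firstorder} and show that $m_M$ is bounded and that its limit points minimize $\Omega_\pi$ over $\cI$.

\medskip\noindent\emph{Step 4: the mean for the identity.}
Projecting $\mu_k$ onto the span of the training inputs leaves the likelihood term unchanged and strictly decreases $D$, unless $\mu_k$ already lies in that span. Hence $m_M(x)=\gamma_M^\top x$ with $\gamma_M$ in the span, and \eqref{eq:firstorder} gives $m_M(x)\to RQ^+x$. The same projection turns any skeleton with output in $\cI$ into one with output $RQ^+x$, without increasing its cost. This function therefore minimizes $\Omega_\pi$ over $\cI$.

\medskip\noindent\emph{Step 5: the mean for bounded $\varphi$.}
Write $e=e_\pi$. Since $\|\mu^1\|^2=o(M)$, we also have $\pi_M\to\pi$, and so $v_1^{\pi_M}\to v_1^\pi$. For $\delta>0$, define
\[
\cA_\delta=\{k:e(\nu_k)>\delta\},\qquad
\eta_M(\delta)=|\beta_M-\beta|+\|v_1^{\pi_M}-v_1^\pi\|+\frac{|\cA_\delta|+\|\mu\|^2+N}M.
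\]
The measure $\pi$ is carried by $\{e=0\}$, so $\eta_M(\delta)\to0$ for each fixed $\delta$. Choose $\delta_M\to0$ so slowly that $\eta_M:=\eta_M(\delta_M)=o(\delta_M)$, and put $\cA=\cA_{\delta_M}$.

The set $\{e=0\}$ is compact and consists of centred laws. Fix one of them, $\nu_*$. For $k\notin\cA$, let $\cN(0,\Sigma_k^*)$ be a point of this set nearest to $\nu_k$. Define
\[
(\nu_k',\hat\nu_k)=
\begin{cases}
(\nu_*,\ \nu_k),&k\in\cA,\\
\bigl(\cN(0,\Sigma_k),\ \cN(\mu_k,\Sigma_k^*)\bigr),&k\notin\cA.
\end{cases}
\]
The laws $\nu_k'$ will be the bulk of a competitor, and the laws $\hat\nu_k$ will be the first layer of a skeleton for $m_M$.

Because $e$ is continuous with compact sublevel sets, $\max_{k\notin\cA}(\|\mu_k\|+\|\Sigma_k-\Sigma_k^*\|)\to0$. The functions $g$, $b$ and $e$ are smooth, $g$ is odd in $\mu$, and $b$ and $e$ are even in $\mu$. Taylor's formula and $e(\cN(0,\Sigma_k^*))=0$ give, uniformly in $k\notin\cA$,
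\begin{equation}\label{eq:taylor}
\begin{gathered}
\|g_{\hat\nu_k}-g_{\nu_k}\|=o(1)\|\mu_k\|,\qquad
\|b_{\hat\nu_k}-b_{\nu_k}\|=o(1),\qquad
\|b_{\nu_k}-b_{\nu_k'}\|\leq C\|\mu_k\|^2,\\
e(\nu_k)-e(\nu_k')=e(\hat\nu_k)+o(1)\|\mu_k\|^2.
\end{gathered}
\end{equation}
Let $\cE=\sum_ke(\hat\nu_k)$. By Lemma~\ref{lem:background}, the definition of $\cA$ and \eqref{eq:taylor},
\begin{equation}\label{eq:excess}
\cE\geq\max\bigl(\|\mu^1\|^2,\ \delta_M|\cA|\bigr),\qquad
\sum_k\bigl(e(\nu_k)-e(\nu_k')\bigr)=(1+o(1))\cE.
\end{equation}

Let $S$ be any spanning skeleton with output in $\cI$. Since $|\cA|=o(M)$, the laws $\nu_k'$ satisfy the hypotheses of Lemma~\ref{lem:plant}. Let $q'$ be the resulting law, with optimal output variances. Denote its first-layer laws by $\nu_k''$ and their empirical measure by $\pi''_M$. As $b$ is bounded, \eqref{eq:taylor} gives
\[
\sum_k\|b_{\nu_k}-b_{\nu_k''}\|\leq C(|\cA|+\|\mu^1\|^2+N).
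\]
In particular, $v_1^{\pi_M}$ and $v_1^{\pi_M''}$ are both within $C\eta_M$ of $v_1^\pi$. We claim that
\[
M\bigl(H_{\beta_M}(\pi_M)-H_{\beta_M}(\pi''_M)\bigr)
=\sum_k\bigl(H'_\pi(\nu_k)-H'_\pi(\nu_k'')\bigr)+O(\eta_M)\bigl(|\cA|+\|\mu^1\|^2+N\bigr).
\]
For $L\geq2$ this is the mean value theorem, since $H$ is a smooth function of $\beta$ and $v_1$ near $(\beta,v_1^\pi)$. For $L=1$ it holds because $z\mapsto\log(1+\beta_Mz)-\log(1+\beta z)$ is $|\beta_M-\beta|$-Lipschitz on $[0,\infty)$.

By \eqref{eq:excess} and $\eta_M=o(\delta_M)$, the error term is $o(\cE+N)$. Adding the terms in $D$ gives the equality below. The inequality then follows from \eqref{eq:excess}, Lemma~\ref{lem:plant}(ii) and $e\geq0$:
\begin{equation}\label{eq:swap}
\begin{aligned}
M\bigl(\cB_{\beta_M}(\pi_M)-\cB_{\beta_M}(\pi_M'')\bigr)
&=\sum_k\bigl(e(\nu_k)-e(\nu_k'')\bigr)+o(\cE+N)\\
&\geq\cE-N\sum_{j\in J_1}\rho_je(\lambda_j)-o(\cE+N).
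\end{aligned}
\end{equation}

Set $P_M=\cE+\sum_{\ell\geq2}\|\mu^\ell\|^2+\beta_M\Lambda$, so that $P_M\geq\|\mu\|^2$. Apply Lemma~\ref{lem:expand} to $q_M$ and to $q'$. The mean of $q'$ lies exactly in $\cI$, so its residual term is no larger than that of $q_M$. By \eqref{eq:swap} and Lemma~\ref{lem:plant},
\[
0\geq\cL(q_M)-\cL(q')\geq P_M-N\cost_\pi(S)-o(P_M+N).
\]
Hence $P_M\leq N(\cost_\pi(S)+o(1))$. In particular $\|\mu\|^2=O(N)$ and $\Lambda=O(N)$, and \eqref{eq:taylor} implies \eqref{eq:hat}. Lemma~\ref{lem:extract}(ii) now gives $f_M=m_M+o(1)$ with
\[
\Omega_\pi(f_M)\leq P_M/N+o(1)\leq\cost_\pi(S)+o(1).
\]
By Lemma~\ref{lem:omega}, $m_M$ is bounded and each limit point $m$ satisfies $\Omega_\pi(m)\leq\cost_\pi(S)$. By \eqref{eq:firstorder}, $m\in\cI$. Taking the infimum over $S$ shows that $m$ minimizes $\Omega_\pi$ over $\cI$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:jump}}\label{app:jump}
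\begin{proof}
The numerator in the definition of $\tau_*$ is positive for $f\in\cI$, so $\tau_*>0$. It is positive only when $\|f\|_n\leq2\|y\|$, and it is then at most $C\|f\|^p$ because $p\leq1$. Lemma~\ref{lem:omega} gives $\tau_*<\infty$.

Let $m\neq0$ minimize \eqref{eq:critical}, and put $A=\langle y,m\rangle_n$, $B=\|m\|_n^2$ and $P=\sigma^2\tau\Omega(m)>0$. The function $t\mapsto-2At+Bt^2+Pt^p$ is minimized over $[0,\infty)$ at $t=1$. Stationarity and comparison with $t=0$ give
\begin{equation}\label{eq:radial}
P=(L+1)(A-B),\qquad P\leq2A-B,\qquad\text{hence}\quad(L-1)A\leq LB.
\end{equation}

If $L\geq2$, it follows that $P\leq\frac{L+1}{L-1}B$, so $B>0$. Lemma~\ref{lem:omega} gives $P\geq C^{-1}\tau B^{1/(L+1)}$. Therefore $B^{L/(L+1)}\geq\tau/C$, which is item 2.

If $L=1$, take $f=tm$ in the definition of $\tau_*$ and let $t\downarrow0$. This gives $2A\leq(\tau_*/\tau)P$, so $B=A-P/2\leq(\tau_*/\tau-1)P/2$. Also $P\leq2A\leq2\|y\|\sqrt B$, so $B>0$ and $\tau<\tau_*$. The two bounds together give $P\leq2\|y\|^2(\tau_*/\tau-1)$. By Lemma~\ref{lem:omega}, $m\to0$ as $\tau\uparrow\tau_*$.
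\end{proof}

\subsection{Proof of Corollary~\ref{cor:linear}}\label{app:linear}
\begin{proof}
For item 1, all features are linear, so \eqref{eq:cs} holds at every $x\in\R^d$, with $g_j=u_j$ beyond the first layer and $g_j(x)^2\leq D(\lambda_j)\|x\|^2/d$ in the first. Thus $d\|\gamma\|^2$ is at most the product of the $L+1$ layer costs, and the AM-GM inequality gives $\Omega(f)\geq(L+1)(d\|\gamma\|^2)^{1/(L+1)}$. Equality holds for a chain of units of mass one, with first-layer law $\cN(\mu,I_d)$, $\mu$ parallel to $\gamma$, and equal layer costs. The limit of the mean was found in Step 4 above, and the statement for $c>1$ follows from case 5 by linearity.

For item 2, let $G=\alpha Q/(\tau d)$. For $\nu=\cN(0,\Sigma)$ we have $\beta\sum_ib_\nu(x_i)=\tr(G\Sigma)$, and $V$ and $\Phi$ are identity maps. By Jensen's inequality,
\[
\cB_\beta(\pi)\geq\int\bigl[\tr\Sigma-d-\log\det\Sigma+\log(1+\tr(G\Sigma))\bigr]\,d\pi,
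\]
with equality for point masses. The integrand has a minimizer, and its stationary points satisfy $\Sigma=(I_d+sG)^{-1}$ with $s=(1+\tr(G\Sigma))^{-1}$. Equivalently, $s+\tr[sG(I_d+sG)^{-1}]=1$. The left side increases strictly from $0$ and exceeds $1$ at $s=1$, so the root is unique and lies in $(0,1)$. The background is therefore the point mass at this $\Sigma$, and $K_\pi(x,x')=s\,x^\top\Sigma x'/d$, as claimed.

This covariance equals that of the NNGP posterior only if $d(1/s-1)I_d=\alpha(1-1/\tau)Q$. Since $s<1$, this forces $Q$ to be a multiple of $I_d$. For $c\neq1$, the limiting variance at a training input is the prior variance or zero, and the NNGP posterior variance lies strictly between the two.

For item 3, at fixed $\|\gamma\|$ the fit is best when $\gamma$ points along $R^\top$. We may thus take $f(x)=\xi Rx$ with $\xi\geq0$. The ratio defining $\tau_*$ becomes $\tau_0(2-\xi)\xi^{(L-1)/(L+1)}/(L+1)$. Its supremum is reached at $\xi=(L-1)/L$, as a limit if $L=1$, which gives $\tau_*$. For a nonzero minimizer, \eqref{eq:radial} reads
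\[
(1-\xi)\xi^{(L-1)/(L+1)}=\tau/\tau_0,\qquad\xi\geq(L-1)/L.
\]
The left side of this equation decreases strictly from $\tau_*/\tau_0$ to $0$ on $[\frac{L-1}L,1]$. Hence the minimizer is unique for $\tau<\tau_*$, and every $\xi\in(\frac{L-1}L,1)$ is obtained for some such $\tau$. By Theorem~\ref{thm:main}, no schedule has a limit point with $\xi\in(0,\frac{L-1}L)$. The NNGP posterior mean corresponds to $\xi=\alpha/(\alpha+d)$, which lies in the first interval if $\alpha>(L-1)d$ and in the second if $\alpha<(L-1)d$.
\end{proof}

\end{document}
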